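# Multi-objective multistage stochastic linear programming, one face at a time

Claude

*Autonomous unpublished manuscript*

**Abstract** Dowson, Morton, and Downward showed that a variant of stochastic dual dynamic programming almost surely finds the Pareto frontier of a risk-neutral, bi-objective multistage stochastic linear program in finitely many iterations. We give a deterministic algorithm for any number of objectives, each with its own nested polyhedral risk measure. We assume finite stagewise-independent noise, feasibility, and a known lower bound on the cost-to-go, but not relatively complete recourse. Apart from a term linear in the number of variables, the number of iterations is at most the total number of extreme rays and facets of the cones that describe the exact cost-to-go. For a fixed number of objectives, the running time is polynomial in the size of the input and of these descriptions, whatever the horizon and the state dimension. Unless P = NP, neither the rays nor the facets can be left out of this bound.

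**Keywords** multi-objective · Pareto frontier · nested Benders decomposition · stochastic programming · computational complexity

## 1 Introduction

A multi-objective linear program asks for the best compromises between several linear costs [8]. With $o$ objectives it reads

$$\min_x\ \{Cx : Ax=b,\ x\ge 0\}, \tag{1}$$

where $C$ has $o$ rows and cost vectors are compared componentwise.

**Definition 1** The *upper image* $\mathcal U$ of a problem is its set of attainable cost vectors plus $\mathbb R^o_+$. The minimal elements of $\mathcal U$ are called *non-dominated*, and they form the *Pareto frontier*. A solution is *Pareto-optimal* if its cost vector is non-dominated.

A multistage stochastic linear program with finite noise can be written in the form (1), but the result is exponentially large in the number of stages. With one objective, stochastic dual dynamic programming (SDDP) [18] avoids this formulation by building cuts for one cost-to-go function per stage.

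Dowson, Morton, and Downward [7] extended SDDP to two objectives. They sweep a scalarizing weight across $[0,1]$ using simplex bases, and share *saddle cuts* between weights. Their main result [7, Theorem 4] is that the Pareto frontier is found almost surely in finitely many iterations. It assumes risk neutrality, relatively complete recourse, and a solver that breaks ties in a prescribed way. It gives no bound on the number of iterations and no test for termination. They leave open how to explore the weights when $o>2$.

There is related work in three directions. For two stages, Raith, Lusby, and Sohrabi Yousefkhan [20] give a bi-objective Benders method with feasibility cuts, and Hamel and Löhne [12] study recourse problems with any number of objectives.

For one objective and many stages, the methods of [3, 11] steer the forward pass by the gap between inner and outer approximations, and [11] proves finite termination for a class of robust problems. The iteration bounds of [14, 24, 17] concern approximate solutions and are exponential in the state dimension. Dimension-free bounds are available under strong convexity [2].

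Finally, for many objectives and many stages, one can compute every set-valued cost-to-go in full by backward recursion [10, 13]. In the linear case each step is a polyhedral projection. The convex hull method [15, 9] computes a projection with one oracle call per vertex or facet [6, Theorem 7]. However, it must also list the facets of its intermediate hulls, which here lie in the joint space of states and objectives. Such listing is polynomial in fixed dimension (compare [4]), but in general intermediate hulls can be superpolynomially larger than the final one [5]. Indeed, computing the vertices and facets of a projection is equivalent to vertex enumeration [23], for which no output-polynomial algorithm is known.

We show that the exact frontier can be found without any such enumeration in the state space. Our algorithm nests the step of the convex hull method inside a gap-driven forward pass. It examines a later stage only when an earlier one supplies a point at which the two approximations disagree.

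Let $r$ and $f$ be the numbers of extreme rays and facets of the exact cost-to-go cones, summed over the stages (Section 2.2). Assuming finite stagewise-independent noise, feasibility, and a known lower bound on the cost-to-go, we prove the following.

- i) For any number of objectives, each with its own nested polyhedral risk measure, the algorithm stops after at most $r+f$ passes, plus a term linear in the number of variables. It returns the exact frontier and a policy for each of its points (Theorem 1).
- ii) For fixed $o$, the running time is polynomial in $r$, $f$, and the encoding lengths of the input and of the rays. The state dimension and the horizon are part of the input (Theorem 2).
- iii) Unless P = NP, no algorithm has such a bound with $r$ omitted, or with $f$ omitted (Theorem 3).

Result i) answers the question left open in [7]. We know of no earlier result like ii), even for one objective. The numbers $r$ and $f$ can be exponential in the input size, so ii) is a bound in terms of the size of the cost-to-go, not of the input alone.

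Section 2 collects polyhedral facts and states the model. Section 3 analyzes a single pass, and Section 4 gives the algorithm and the main theorems. Section 5 shows by example that the iteration bound is essentially attained, and that the method of [7] can need exponentially more iterations. Section 6 proves iii).

## 2 Preliminaries

### 2.1 The convex hull method

Unless stated otherwise, a *cone* is a convex polyhedral cone contained in a nonnegative orthant $\mathbb R^D_+$. We identify each extreme ray with its generator $w$ satisfying $\mathbf 1^\top w=1$. A vector $a$ is *valid* for a cone if $a^\top y\ge0$ for all $y$ in the cone. For standard polyhedral theory we refer to [22].

The convex hull method takes a facet of an inner approximation and tests it by optimization. The first lemma lets us obtain one such facet from a linear program.

**Lemma 1** *Let $R\subset\mathbb R^D_+$ be finite, let $I=\operatorname{cone}R$, and suppose that $L=\operatorname{span}R\ne\{0\}$. Let $c$ be the sum of a basis of $L$ contained in $R$. Then*

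$$\mathcal A=\{a\in L:\ a^\top v\ge0\ \ \forall v\in R,\ \ a^\top c=1\} \tag{2}$$

*is a nonempty polytope. Its vertices define the facets of $I$, one vertex for each facet. A point $y\in L$ lies in $I$ if and only if $a^\top y\ge0$ for every vertex $a$ of $\mathcal A$.*

*Proof* Within $L$, the cone $I$ is pointed and full-dimensional. Hence so is its dual $I^*=\{a\in L: a^\top v\ge0\ \forall v\in R\}$. The extreme rays of $I^*$ correspond to the facets of $I$, and $I$ is the dual of $I^*$ in $L$. A nonzero $a\in I^*$ is nonnegative on the basis and positive on at least one of its members, so $a^\top c>0$. Thus $\mathcal A$ is a bounded section of $I^*$ that meets each of its rays once. $\square$

To test a vector $a$ against a cone $Q\neq\{0\}$, we compute the solution $w$ of

$$\operatorname{lexmin}\ \{(a^\top w,w_1,\dots,w_D):\ w\in Q,\ \mathbf 1^\top w=1\}. \tag{3}$$

This takes $D+1$ linear programs. The solution is a vertex of the feasible polytope, and hence an extreme ray of $Q$. Moreover, $a$ is valid for $Q$ if and only if $a^\top w\ge0$.

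We will only be able to solve (3) over an outer approximation of the cone of interest. The next lemma says that this can be enough.

**Lemma 2** *Let $I\subseteq K\subseteq Q$ be cones, with $I$ as in Lemma 1.*

- *i) An extreme ray of $Q$ that lies in $K$ is an extreme ray of $K$.*
- *ii) Suppose that $\operatorname{span}K=L$. A vertex $a$ of $\mathcal A$ that is valid for $K$ defines a facet of $K$. It is the only vector in $L$ that defines this facet and satisfies $a^\top c=1$.*

*Proof* A decomposition of a ray within $K$ is also one within $Q$, which gives i). In ii), the face $\{y\in K:a^\top y=0\}$ contains a facet of $I$ and does not contain $c\in K$. It therefore spans a hyperplane of $L$, whose normal in $L$ is unique up to scale. $\square$

### 2.2 The multistage model and its cost-to-go cones

In each stage $t=1,\dots,T$, an outcome $\omega\in\Omega_t$ is observed, and then a decision $x_t\in\mathbb R^{n_t}$ is chosen subject to

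$$A_t(\omega)x_{t-1}+W_t(\omega)x_t=g_t(\omega),\qquad x_t\ge0. \tag{4}$$

The decision costs $C_t(\omega)x_t\in\mathbb R^o$. We put $n_0=0$, so the first stage has no incoming state. As in [7], $x_t$ holds both states and controls. We call $x_t$ *achievable* if it ends a sequence $x_1,\dots,x_t$ that satisfies (4) for some outcomes. The empty state $x_0$ is achievable.

**Assumption 1** *Each $\Omega_t$ is finite and nonempty. In stage $t$, objective $i$ is assessed by*

$$\rho_{t,i}(Z)=\max\{q^\top Z:\ q\ge0,\ \mathbf 1^\top q=1,\ H_{t,i}\,q\le h_{t,i}\},\qquad Z\in\mathbb R^{\Omega_t},$$

*where the feasible set is nonempty. Neither $\Omega_t$ nor $\rho_{t,i}$ depends on earlier outcomes.*

This covers expectation, conditional value-at-risk, the worst case, and their mixtures. We write $\rho_t$ for the map that applies $\rho_{t,i}$ to the $i$th component of a random vector. It is monotone, and adding a constant to its argument adds that constant to its value. By linear programming duality, $\rho_{t,i}(Z)\le\zeta$ holds if and only if

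$$\eta\mathbf 1+H_{t,i}^\top u\ge Z\quad\text{and}\quad \eta+h_{t,i}^\top u\le\zeta\qquad\text{for some }\eta\in\mathbb R,\ u\ge0. \tag{5}$$

The risk measures are nested in the usual way [21]. The only *continuation* from $x_T$ is empty and has cost $0$. A continuation from $x_{t-1}$ specifies, for each $\omega\in\Omega_t$, a decision $x^\omega$ satisfying (4) and a continuation from $x^\omega$. If the latter has cost $J^\omega$, the whole has cost

$$\rho_t\big((C_t(\omega)x^\omega+J^\omega)_{\omega\in\Omega_t}\big).$$

A *policy* is a continuation from $x_0$, and $\mathcal U$ now denotes the upper image of the costs of policies. The model of [7] is the case in which $o=2$ and every $\rho_t$ is an expectation.

**Assumption 2** *A policy exists. A number $M\ge0$ is known such that every continuation from an achievable state costs at least $-M$ in each objective.*

The subproblems of [7] impose such a lower bound too, through the bounds on their auxiliary variables. Adding to stage $T$ a variable fixed at one, with cost $M$ in each objective, makes all these costs nonnegative and translates $\mathcal U$. We therefore take $M=0$ from now on.

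We describe the cost-to-go by pairs $(x,z)$, where $z$ is a budget for the remaining costs. Recursions on such sets are classical [1, 10, 13]. We add a homogenizing coordinate $s$, so that unbounded directions need no separate treatment. Let $D_t=n_t+o+1$.

**Definition 2** A *split* of $y=(x,z,s)\in\mathbb R_+^{D_{t-1}}$ is a family $y^\omega=(x^\omega,z^\omega,s)\in\mathbb R^{D_t}_+$, $\omega\in\Omega_t$, with the same last coordinate $s$, such that

$$A_t(\omega)x+W_t(\omega)x^\omega=s\,g_t(\omega)\quad\forall\omega\in\Omega_t,\qquad \rho_t\big((C_t(\omega)x^\omega+z^\omega)_\omega\big)\le z. \tag{6}$$

For a cone $K\subseteq\mathbb R_+^{D_t}$, let $B_t(K)$ be the set of $y\in\mathbb R_+^{D_{t-1}}$ that have a split with all members in $K$. The *cost-to-go cones* are

$$K_T=\mathbb R_+^{D_T},\qquad K_{t-1}=B_t(K_t),\quad t=T,\dots,1.$$

By (5), the conditions (6) form a homogeneous linear system with auxiliary variables. Hence $B_t$ maps cones to cones, and it preserves inclusion. Also, a nonnegative combination of splits is a split of the same combination of points.

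**Lemma 3** *Let Assumptions 1 and 2 hold.*

- *i) Each $K_t$ has the extreme rays $(0,e_i,0)$, $i=1,\dots,o$.*
- *ii) If $(x,z,1)\in K_t$, then some continuation from $x$ costs at most $z$.*
- *iii) The converse of ii) holds for achievable $x$. If all cost matrices are nonnegative, it holds for all $x\ge0$.*

*In particular, $\mathcal U=\{z:(z,1)\in K_0\}$.*

*Proof* For $t<T$, the zero family is a split of $(0,e_i,0)$. So this vector lies in every $K_t$, and it is extreme because it is extreme in the orthant.

Statements ii) and iii) are clear for $t=T$, and we proceed backward. If $(x,z,1)$ has a split in $K_t$, then each $x^\omega$ satisfies (4) and has a continuation of cost at most $z^\omega$. Monotonicity of $\rho_t$ gives ii). Conversely, take a continuation from an achievable $x$ with cost at most $z$. Then $z\ge0$. Each $x^\omega$ is achievable, so $(x^\omega,J^\omega,1)\in K_t$, and these points split $(x,z,1)$. With nonnegative cost matrices, the same argument applies to every $x\ge0$. $\square$

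Since a policy exists, the slice $G_t=\{(x,z):(x,z,1)\in K_t\}$ is nonempty. Thus $K_t$ is the closed conic hull of $G_t\times\{1\}$. Let $r_t$ and $f_t$ be the numbers of extreme rays and facets of $K_t$, and put

$$r=\sum_{t=0}^{T-1}r_t,\qquad f=\sum_{t=0}^{T-1}f_t .$$

Then $r_t$ counts the vertices and extreme directions of $G_t$, and $f_t$ exceeds the number of its facets by at most one.

On $G_t$, a valid vector $a=(-\beta,\lambda,-\alpha)$ reads

$$\lambda^\top z\ge\alpha+\beta^\top x, \tag{7}$$

and $\lambda\ge0$ by Lemma 3 i). If $\lambda=0$, this is a feasibility cut. If $o=2$ and $\lambda_1+\lambda_2=1$, the substitution $\mu=z_1-z_2$, $\varphi=z_2$ turns it into the saddle cut $\lambda_1\mu+\varphi\ge\alpha+\beta^\top x$ of [7].

## 3 Multi-objective nested Benders decomposition

For each stage we keep finite sets $R_t$ of rays, $F_t$ of cuts, and $E_t$ of equations. They define the inner and outer approximations

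$$I_t=\operatorname{cone}R_t,\qquad O_t=\{y\ge0:\ a^\top y\ge0\ \ \forall a\in F_t,\ \ a^\top y=0\ \ \forall a\in E_t\}.$$

Initially $F_t$ and $E_t$ are empty. For $t<T$, the set $R_t$ consists of the rays $(0,e_i,0)$. The set $R_T$ consists of all unit vectors, so that $I_T=K_T=O_T$. We maintain two invariants.

- (I1) $I_t\subseteq K_t\subseteq O_t$ for all $t$.
- (I2) For $t<T$, each $w\in R_t$ has a stored split whose members are written as nonnegative combinations of $R_{t+1}$.

Both hold initially, with zero splits.

Call stage $t$ *prepared* if $\operatorname{span}R_t=E_t^\perp$. By (I1), this subspace $L_t$ then equals $\operatorname{span}K_t$ and contains $O_t$. When a stage becomes prepared, we fix $c_t$ as the sum of a basis of $L_t$ taken from $R_t$. We write $\mathcal A_t$ for the polytope (2) formed from $c_t$ and the current $R_t$. A prepared stage stays prepared as $R_t$ and $F_t$ grow subject to (I1). Stage $T$ is prepared from the start.

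Algorithm 1 tests a proposed cut $a$ for stage $t$. In view of (7), Step 2 is a normalized weighted-sum problem in which the incoming state is a priced variable. Step 5 chooses new weights for the next stage, so one pass may use different weights in different stages.

---

**Algorithm 1:** $\mathrm{Pass}(t,a)$

*Requires:* $t<T$, stages $t+1,\dots,T$ are prepared, and $a$ is valid for $I_t$.

1. Set $\tau\leftarrow t$.
2. Solve (3) with $Q=B_{\tau+1}(O_{\tau+1})$. Obtain $w$ and a split $(y^\omega)$ of $w$ in $O_{\tau+1}$.
3. If $a^\top w\ge0$ and $\tau=t$, return *valid*. If $a^\top w\ge0$ and $\tau>t$, add $a$ to $F_\tau$ and return *refined*.
4. If $y^\omega\in I_{\tau+1}$ for every $\omega$, add $w$ to $R_\tau$, store its split as in (I2), and return *refined*.
5. Choose $\omega$ with $y^\omega\notin I_{\tau+1}$. Replace $a$ by a vertex of $\mathcal A_{\tau+1}$ that minimizes $a^\top y^\omega$. Set $\tau\leftarrow\tau+1$ and go to Step 2.

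---

### 3.1 Bounds

By (I1) and Lemma 3, the slices of $I_0$ and $O_0$ at $s=1$ bound $\mathcal U$ from inside and outside. The inner bound comes with policies.

For $w\in R_{t-1}$, write the members of its stored split as $\sum_{v\in R_t}\Gamma_t(\omega)_{v,w}\,v$. This defines nonnegative matrices $\Gamma_t(\omega)$. Given $(z,1)=\sum_{w\in R_0}\gamma_{0,w}\,w$ with $\gamma_0\ge0$, and observed outcomes $\omega_1,\omega_2,\dots$, set

$$\gamma_t=\Gamma_t(\omega_t)\gamma_{t-1},\qquad (x_t,z_t,s_t)=\sum_{v\in R_t}\gamma_{t,v}\,v, \tag{8}$$

and take the decision $x_t$. No optimization is needed to run this rule.

**Lemma 4** *Let (I2) hold, and let $(z,1)\in I_0$. Then (8) is a policy of cost at most $z$.*

*Proof* Fix the outcomes before stage $t$. As $\omega_t$ varies, the points $(x_t,z_t,s_t)$ form a nonnegative combination of stored splits, and hence a split of $(x_{t-1},z_{t-1},s_{t-1})$. So $s_t=1$ for all $t$, and (4) holds. We have $z_T\ge0$. Backward induction, using (6) and monotonicity of $\rho_t$, shows that the continuation from $x_t$ costs at most $z_t$. Finally, $z_0=z$. $\square$

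### 3.2 Progress

A cut computed from an approximate cost-to-go usually does not touch the exact one. Algorithm 1 stores a cut or a ray only when both approximations confirm it.

**Lemma 5** *Suppose that (I1), (I2), and the requirements of Algorithm 1 hold. Then the pass stops with $\tau\le T-1$ and preserves both invariants. If it returns* valid, *then $a$ is valid for $K_t$. If it returns* refined, *then it has added either*

- *i) to some $R_\tau$, $\tau\ge t$, an extreme ray of $K_\tau$ that was not in $R_\tau$; or*
- *ii) to some $F_\tau$, $\tau>t$, a vertex of $\mathcal A_\tau$ that defines a facet of $K_\tau$ and was not in $F_\tau$.*

*Proof* In Step 5 we have $y^\omega\in O_{\tau+1}\subseteq L_{\tau+1}$ and $y^\omega\notin I_{\tau+1}$. By Lemma 1, the new vector satisfies $a^\top y^\omega<0$. Therefore, whenever Step 2 is reached, $a$ is valid for $I_\tau$. If $\tau>t$, it is also a vertex of $\mathcal A_\tau$ that is violated by a point of $O_\tau$.

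By (I1), the cone $Q=B_{\tau+1}(O_{\tau+1})$ contains $K_\tau\neq\{0\}$, so Step 2 is well defined. Since $O_T=I_T$, Step 5 is never reached with $\tau=T-1$.

Suppose the pass stops in Step 3. Then $a$ is valid for $Q$, and so for $K_\tau$. If $\tau>t$, stage $\tau$ is prepared, and Lemma 2 ii) shows that $a$ defines a facet of $K_\tau$. It was not in $F_\tau$, because a point of $O_\tau$ violated it.

Suppose the pass stops in Step 4. Then $w\in B_{\tau+1}(I_{\tau+1})\subseteq K_\tau$, and Lemma 2 i) shows that $w$ is an extreme ray of $K_\tau$. It was not in $R_\tau$, because $a$ was valid for $I_\tau$ and $a^\top w<0$.

In both cases the invariants are preserved. $\square$

## 4 Multi-objective multistage stochastic programming

Algorithm 2 first prepares the stages, from last to first. This handles cost-to-go cones that are not full-dimensional. It then tests the facets of the inner approximation of the upper image. These facets replace the one-dimensional sweep of [7].

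---

**Algorithm 2:** Multi-objective dual dynamic programming

Initialize $R_t$, $F_t$, and $E_t$ as in Section 3.

*Phase 1.* For $t=T-1,\dots,0$, repeat the following round while stage $t$ is not prepared.

1. Choose $a\in R_t^\perp$ with $a\notin\operatorname{span}E_t$.
2. Call $\mathrm{Pass}(t,a)$ repeatedly, until it returns *valid* or $R_t$ grows.
3. If $R_t$ has not grown in this round, do the same with $\mathrm{Pass}(t,-a)$.
4. If $R_t$ has still not grown in this round, add $a$ to $E_t$.

*Phase 2.* While some vertex $a$ of $\mathcal A_0$ is not in $F_0$, call $\mathrm{Pass}(0,a)$, and add $a$ to $F_0$ if the result is *valid*.

---

### 4.1 Convergence

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $o\ge1$ be arbitrary. However its free choices are made, Algorithm 2 stops after at most*

$$r+f+2\sum_{t=0}^{T-1}(n_t+1) \tag{9}$$

*passes. At termination $I_0=K_0=O_0$. The set $R_0$ consists of the extreme rays of $K_0$, and $F_0$ has exactly one member for each facet of $K_0$. For every non-dominated vector $z$, the policy (8) is Pareto-optimal and has cost $z$.*

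The proof charges each pass to a ray or facet of an exact cone, except for a few passes that establish dimensions.

*Proof* We first check that the algorithm is well defined. By (I1), $\operatorname{span}E_t\subseteq R_t^\perp$, and the inclusion is strict while stage $t$ is not prepared. So the vector $a$ of a round exists. Both $a$ and $-a$ are valid for $I_t$, and all later stages are prepared. The requirements of Algorithm 1 thus hold in Phase 1, and they clearly hold in Phase 2.

By Lemma 5, $a$ enters $E_t$ only if both $a$ and $-a$ are valid for $K_t$, and it enters $F_0$ only if it is valid for $K_0$. Hence the invariants hold throughout.

Call a pass *productive* if it returns *refined*, or if it returns *valid* in Phase 2. In the latter case, Lemma 2 ii) shows that the new member of $F_0$ defines a facet of $K_0$. Together with Lemma 5, this shows that every productive pass adds a new vector to one of the lists. This vector is either an extreme ray of some $K_\tau$, or the unique normal $a\in L_\tau$ with $a^\top c_\tau=1$ of a facet of some $K_\tau$, where $\tau<T$. Nothing is ever removed, so there are at most $r+f$ productive passes.

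The remaining passes are those that return *valid* in Phase 1, and a round contains at most two of them. In particular, every round ends. Consider the nonnegative integer

$$\dim E_t^\perp-\dim\operatorname{span}R_t ,$$

which initially equals $D_t-o=n_t+1$. If a round adds a ray $w$ to $R_t$, then $a^\top w\ne0$, so $w$ lies outside the previous span. Otherwise the round adds to $E_t$ a vector outside $\operatorname{span}E_t$. Either way the integer decreases. Stage $t$ therefore has at most $n_t+1$ rounds, which proves (9).

At termination every vertex of $\mathcal A_0$ is in $F_0$, and $O_0\subseteq L_0$. Lemma 1 gives $O_0\subseteq I_0$, so $I_0=K_0=O_0$ by (I1). The lists $R_0$ and $F_0$ are thus complete, and they contain only extreme rays and facet normals.

Finally, let $z$ be non-dominated. Then $(z,1)\in I_0$ by Lemma 3. By Lemma 4, the policy (8) has a cost $J\le z$. Since $J\in\mathcal U$ and $z$ is minimal, $J=z$. $\square$

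The bound survives when other methods contribute to the approximations.

**Corollary 1** *Assume the hypotheses of Theorem 1. Before Phase 1, and between passes of Phase 2, allow any finite number of the following changes for $t<T$: add to $F_t$ a vector valid for $K_t$, or add to $R_t$ a point of $B_{t+1}(I_{t+1})$ together with its split. Then the algorithm still stops within (9) passes, with $I_0=K_0=O_0$.*

*Proof* These changes preserve (I1) and (I2). Neither Lemma 5 nor the counting argument requires the existing members of the lists to be extreme rays or facet normals. $\square$

In particular, any saddle cut that is valid for $G_t$ may be added. Algorithm 2 can thus be interleaved with a method that generates such cuts, and it supplies that method with an exact stopping test.

The policies of [7] use decision rules that depend only on $(x_{t-1},\omega_t)$. In the risk-neutral case we obtain policies of that form too, by the inner-approximation argument of [19].

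**Corollary 2** *Assume the hypotheses of Theorem 1, and let each $\rho_t$ be the expectation under positive probabilities on $\Omega_t$. Let $z^*$ be a vertex of $\mathcal U$, and let $\lambda>0$ be such that $z^*$ is the unique minimizer of $\lambda^\top z$ over $\mathcal U$. After Algorithm 2 stops, let $\pi_t(x_{t-1},\omega)$ be the $x$-part of any solution of*

$$\min_{x,z}\ \{\lambda^\top(C_t(\omega)x+z):\ (x,z,1)\in I_t,\ \ A_t(\omega)x_{t-1}+W_t(\omega)x=g_t(\omega)\}. \tag{10}$$

*These rules define a policy of cost $z^*$.*

*Proof* Suppose that $x_{t-1}$ is achievable and $(x_{t-1},\bar z,1)\in I_{t-1}$. By (I2), this point has a split in $I_t$. So (10) is feasible for each $\omega$, and its expected value is at most $\lambda^\top\bar z$. By Lemma 3 ii) and Assumption 2, every family of feasible solutions has nonnegative expected objective. The probabilities are positive, so each problem (10) is bounded and has a solution.

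That solution again satisfies the supposition, now for stage $t$. By backward induction, the rules give a continuation from $x_{t-1}$ of weighted cost at most $\lambda^\top\bar z$. Starting from $(z^*,1)\in I_0$, we obtain a policy whose cost $J$ satisfies $\lambda^\top J\le\lambda^\top z^*$. Hence $J=z^*$. $\square$

### 4.2 Running time

Suppose that the data are rational. Let $\ell$ be their encoding length, with all matrices written out in full. Let $\sigma$ be the largest encoding length of an extreme ray of $K_0,\dots,K_{T-1}$.

**Theorem 2** *Let Assumptions 1 and 2 hold. Algorithm 2 can be implemented in time $r_0^{\,o}\,P(\ell,\sigma,r,f)$, where $P$ is a fixed polynomial. For fixed $o$, the running time is therefore polynomial in $\ell$, $\sigma$, $r$, and $f$.*

The point that needs care is that each stage of a pass feeds a linear program of the next. A polynomial growth of encoding length at each stage would compound exponentially in $T$. This does not happen, because a split only selects a vertex of a polytope whose description does not involve that split.

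*Proof* Call a vector *short* if its encoding length is bounded by a polynomial in $\ell$ and $\sigma$. Every member of $R_t$ is an extreme ray of $K_t$, so these vectors and $c_t$ are short.

In Phase 1, apply Gaussian elimination to a maximal independent subset of $R_t$ to obtain a basis of $R_t^\perp$, and choose $a$ from this basis. Then $a$ is short, and so are the members of $E_t$. A vertex of $\mathcal A_t$ solves a nonsingular system of $D_t$ equations, with rows from $E_t\cup R_t\cup\{c_t\}$ and right-hand sides in $\{0,1\}$. It is therefore short. This covers all members of $F_t$ and all objective vectors $a$ used in a pass, with a bound that does not depend on the stage or the iteration.

By (5) and (6), the feasible set of (3) in Step 2 is the projection of a polyhedron whose description has length polynomial in $\ell$, $\sigma$, and $f$. The preimage of the vertex $w$ is a nonempty face of this polyhedron, so it contains a point of polynomial length [22, Ch. 10]. The successive optimal values in (3) are $a^\top w,w_1,\dots,w_{D_\tau}$, and hence they too have polynomial length. Thus $w$ and a split are found in polynomial time by linear programming [22, Ch. 13].

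Step 4 requires one linear program for each outcome, and this also gives the multipliers for (I2). Step 5 requires an optimal vertex of one linear program. Both take polynomial time, and the only vector carried to the next stage is the short vector $a$. A pass has at most $T$ stages, and (9) bounds the number of passes.

It remains to list the vertices of $\mathcal A_0$ in each iteration of Phase 2. By Lemma 3 and Assumption 2, $L_0=\mathbb R^{o+1}$. So each vertex is determined by $a^\top c_0=1$ and by orthogonality to $o$ members of $R_0$. There are at most $r_0^{\,o}$ systems to try. $\square$

The factor $r_0^{\,o}$ arises only from listing the whole frontier. It disappears for weighted-sum and epsilon-constraint problems.

**Corollary 3** *Let Assumptions 1 and 2 hold. Let rational vectors $\lambda\ge0$ and $b$ be part of the input, where entries of $b$ may be $+\infty$. In time polynomial in $\ell$, $\sigma$, $r$, and $f$, with $o$ not fixed, one can find a policy whose cost $J$ minimizes $\lambda^\top J$ subject to $J\le b$, or prove that no policy has $J\le b$.*

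*Proof* Run Phase 1, and then repeat the following. Minimize $\lambda^\top z$ subject to $(z,1)\in O_0$ and $z\le b$. This problem is a relaxation, and it is bounded because $z\ge0$. If it is infeasible, stop. If its solution satisfies $(z,1)\in I_0$, Lemma 4 gives an optimal policy.

Otherwise, linear programming gives a vertex $a$ of $\mathcal A_0$ that $(z,1)$ violates, so $a\notin F_0$. Call $\mathrm{Pass}(0,a)$, and add $a$ to $F_0$ if the result is *valid*. Each such pass is productive. The proofs of Theorems 1 and 2 therefore apply, and no listing of vertices is needed. $\square$

## 5 Examples

In this section and the next, inequalities are put in the form (4) with slack variables. A component of $x_t$ that does not occur in stage $t+1$ contributes a factor $\mathbb R_+$ to $K_t$, and hence one ray and one facet. We suppress such components.

### 5.1 An example that attains the bound

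Call a family of cones $(I_t,O_t)_{t=0}^T$ a *certificate* if

$$I_T=O_T=K_T,\qquad I_{t-1}\subseteq B_t(I_t),\qquad B_t(O_t)\subseteq O_{t-1},\qquad I_0=O_0 ,$$

where the inclusions hold for $t=1,\dots,T$. Algorithm 2 ends with a certificate. The first inclusion follows from (I2). The second holds because every cut and equation of stage $t-1$ was checked on $B_t(O_t)$, and $O_t$ only shrinks.

Let $h$ be a positive, convex, piecewise-linear function on $\mathbb R_+$, with $m$ strictly decreasing pieces followed by a constant piece. Consider the following deterministic problem with $T\ge2$ stages. Stage 1 chooses a scalar $x_1\ge0$ at cost $(x_1,0)$. Stages $2,\dots,T-1$ copy the state at no cost. Stage $T$ pays $(0,h(x_{T-1}))$ through an epigraph variable.

**Proposition 1** *For this problem the bound (9) is $2mT+O(T)$. In every certificate, and for every $t<T$, the cone $I_t$ needs at least $m+1$ generators and the cone $O_t$ needs at least $m+1$ inequalities.*

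*Proof* The upper image is the epigraph of $h$. For $1\le t<T$ we have $G_t=\{(x,z):x\ge0,\ z_1\ge0,\ z_2\ge h(x)\}$. So $r_t$ and $f_t$ are $m+O(1)$, which gives the first claim.

In a certificate, $I_t\subseteq K_t\subseteq O_t$ by induction. Thus $I_0=K_0=O_0$, which settles $t=0$. Let $1\le t<T$. If $(x,0,\zeta,1)\in O_t$, the inclusions give $(x,\zeta,1)\in O_0$, so $\zeta\ge h(x)$. Hence a plane section of $O_t$ is the epigraph of $h$, which needs at least $m+1$ inequalities.

Now let $(\xi,h(\xi))$ be one of the $m+1$ vertices of $\mathcal U$. Following splits from $I_0$, we find $(x,z,1)\in I_t$ with $x+z_1\le\xi$ and $h(x)\le z_2\le h(\xi)$. Since $h$ is strictly decreasing on $[0,\xi]$, this point is $(\xi,0,h(\xi),1)$. It spans an extreme ray of $K_t$, so a multiple of it is among the generators of $I_t$. $\square$

Thus the leading constant in (9) cannot be lowered by any method that builds a certificate one cut or one generator at a time.

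### 5.2 An example on which sampling is slow

Let $T\ge3$ and $\delta=2^{1-T}$, and take two identical objectives. Stage 1 chooses $x_1\in[1,3]$ at cost $\delta(3-x_1)$. In stages $t=2,\dots,T-1$ a fair coin is tossed. Heads sets $x_t=x_{t-1}$, and tails sets $x_t=1$. Stage $T$ pays $\max\{0,x_{T-1}-2\}$.

**Proposition 2** *For this problem Algorithm 2 makes $O(T)$ passes. Algorithm 3 of [7] needs at least $2^{T-2}$ forward passes in expectation before its policy is Pareto-optimal.*

*Proof* For $1\le t<T$, the expected cost-to-go from $x_t$ is $2^{t+1-T}\max\{0,x_t-2\}$. So $r_t$ and $f_t$ are bounded by a constant, and Theorem 1 gives the first claim. The total cost is $\delta(3-x_1)+2\delta\max\{0,x_1-2\}$, whose unique minimizer is $x_1=2$.

The algorithm of [7] computes cuts at the states of sampled paths. Until it samples the path with all heads, its trial state for the last stage is $x_{T-1}=1$. The last-stage value is constant near this point, so the resulting cuts have zero slope in $x$. All trial states are positive, so by induction the cuts of earlier stages have zero slope too. The first stage therefore chooses $x_1=3$. The path with all heads has probability $2^{2-T}$. $\square$

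The error in this example is exponentially small, so there is no conflict with the bounds for approximate solutions in [17].

## 6 Limits of exact solution methods

An outer approximation needs only facets, and an inner approximation needs only rays. One might therefore hope to keep just one of $r$ and $f$ in Theorem 2. Tiwary [23] shows that listing only the vertices, or only the facets, of a projection is NP-hard. For multistage programs, the difficulty remains when the required output is a single number.

**Theorem 3** *Fix $o\ge1$. Consider risk-neutral problems with nonnegative costs, relatively complete recourse, and at most two equally likely outcomes per stage. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes the vertices of $\mathcal U$ for all such problems in time polynomial in $(\ell,\sigma,f)$, and none does so in time polynomial in $(\ell,\sigma,r)$.*

*Proof* An objective that is identically zero adds one ray and one facet per stage, so we may take $o=1$. Take a formula in conjunctive normal form with $n$ variables and nonempty clauses $\mathcal C_1,\dots,\mathcal C_m$, none of which contains a variable twice.

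For each claim we construct a problem in polynomial time. Its optimal value equals a known number if and only if the formula is unsatisfiable. In that case $\sigma$, and $f$ or $r$ respectively, are polynomially bounded. This suffices by a standard clocking argument [16]. We run the supposed algorithm for the time it would need on an unsatisfiable formula, and answer "unsatisfiable" exactly when it stops with the known number.

*Few facets.* The state is a vector $\xi\in\mathbb R^n$, which stage 1 sets to zero. For $i=1,\dots,n$, stage $i+1$ overwrites $\xi_i$ with a fair random bit and copies the other coordinates. Every stage after the first requires its incoming state to be at most $\mathbf 1$. For a literal $k$ of variable $i$, let $k(\xi)$ be $\xi_i$ if $k$ is positive and $1-\xi_i$ otherwise. Stage $n+2$ pays

$$h(\xi)=\max\Big\{0,\ \sum_{j=1}^m\max_{k\in\mathcal C_j}k(\xi)-m+1\Big\},$$

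which is the value of a linear program of polynomial size.

On $\{0,1\}^n$, the function $h$ is the indicator of the satisfying assignments. So the optimal value is zero if and only if the formula is unsatisfiable. In that case convexity gives $h=0$ on the whole cube. Then $G_0=\mathbb R_+$, and $G_t=[0,1]^n\times\mathbb R_+$ for $1\le t\le n+1$. Hence $f$ and $\sigma$ are polynomially bounded.

*Few rays.* Write $i$ and $\bar i$ for the two literals of variable $i$. For a nonnegative vector $u$ indexed by the literals of some of the variables, put

$$N(u)=\sum_i\max\{u_i,u_{\bar i}\}.$$

This function is positively homogeneous and subadditive.

Each stage $t=1,\dots,n+1$ starts with a pair $(u,\kappa)$, where $u$ is indexed by the literals of variables $1,\dots,t-1$ and $\kappa$ is a scalar. In stage 1, $u$ is empty and $\kappa=1$. In stage $t\le n$, the decision is a division

$$(u,\kappa)=(u^0,\kappa^0)+(u^1,\kappa^1)$$

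into nonnegative parts, at no cost. Stage $t+1$ observes a fair bit $\omega$ and starts with $2(u^\omega,\kappa^\omega)$, extended by two entries for the literals of variable $t$. These entries are $(u_t,u_{\bar t})=(2\kappa^1,0)$ if $\omega=1$, and $(0,2\kappa^0)$ if $\omega=0$. The starting pair is a linear function of the previous decision, so the constraints have the form (4). Stage $n+1$ pays

$$\begin{aligned}\Psi(u)=\min_{b,\xi,\theta\ge0}\ \ &(n-1)\theta+\sum_{i=1}^n b_i\\ \text{s.t. }\ &u_i\le b_i+\xi_i,\quad u_{\bar i}\le b_i+\xi_{\bar i},\quad \xi_i+\xi_{\bar i}=\theta,&&i=1,\dots,n,\\ &\textstyle\sum_{k\in\mathcal C_j}\xi_k\ge\theta,&&j=1,\dots,m.\end{aligned}$$

Taking $\theta=0$ and $\xi=0$ shows that this problem is feasible and that $\Psi\le N$.

Suppose the formula has a satisfying assignment, and let $\chi$ be the indicator vector of its true literals. In stage $t$, put the whole pair into the part indexed by the value of variable $t$. With probability $2^{-n}$ the final vector is $u=2^n\chi$, and otherwise it is zero. The choice $b=0$, $\xi=2^n\chi$, $\theta=2^n$ gives $\Psi(2^n\chi)\le(n-1)2^n$. So the optimal value is at most $n-1$.

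Suppose instead that the formula is unsatisfiable, and let $(b,\xi,\theta)$ be feasible. For each variable, declare true a literal with the larger value of $\xi$. Some clause has only false literals, and its variables are distinct. Hence $\sum_i\min\{\xi_i,\xi_{\bar i}\}\ge\theta$, which gives $N(\xi)\le(n-1)\theta$. Therefore

$$N(u)\le\sum_i b_i+N(\xi)\le\sum_i b_i+(n-1)\theta ,$$

and so $\Psi=N$.

We claim that, for $1\le t\le n$, the expected cost-to-go from any nonnegative decision of stage $t$ is

$$\sum_{\omega\in\{0,1\}}\big(N(u^\omega)+(n-t+1)\kappa^\omega\big). \tag{11}$$

For $t=n$ this follows from $\Psi=N$, since the doubling cancels the probability $1/2$. By subadditivity, the minimum of (11) over all divisions of $(u,\kappa)$ is $N(u)+(n-t+1)\kappa$. Taking the expectation over the bit observed in stage $t$ gives (11) for $t-1$. This proves the claim, and shows that the optimal value is $n$.

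The set $G_t$ is the epigraph of (11) over the orthant. It is a cone, generated by the vertical direction, one vector for each $\kappa^\omega$, and the vectors $(e_i,1)$, $(e_{\bar i},1)$, $(e_i+e_{\bar i},1)$ for each $i<t$ in each block $u^\omega$. Hence $K_t=G_t\times\mathbb R_+$ has $O(n)$ extreme rays, each of polynomial length. Also, $K_0$ is generated by $(1,0)$ and $(n,1)$. So $r$ and $\sigma$ are polynomially bounded. $\square$

## 7 Conclusion

Under Assumptions 1 and 2, the exact Pareto frontier can be found by nested decomposition for any number of objectives. Apart from a few start-up passes, each pass discovers an extreme ray or a facet of the exact cost-to-go. For a fixed number of objectives, the running time is polynomial in the size of the input and of these rays and facets, and neither family can be omitted unless P = NP.

Our results are theoretical, and we have not implemented the algorithm. Its stage problems couple all outcomes of one stage, so they are larger than those of SDDP. By Corollary 1, cheaper sampled iterations can be mixed in without weakening the bound on the number of passes. How best to mix them is a question for computational work.
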